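# Extremal Bad Science Matrices Are Asymptotically Hadamard

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a real $n\times n$ matrix $A$ with rows of unit Euclidean length, let $\beta(A)$ be the average of $\|Ax\|_\infty$ over $x\in\{\pm1\}^n$. Let $\mu_n$ be the expected maximum of the absolute values of $n$ independent standard Gaussians. We prove that, as $n\to\infty$,
$$\max_A\beta(A)=\mu_n+\Big(\frac16+o(1)\Big)\frac{(2\log n)^{3/2}}{n}.$$
The maximum is over all matrices with unit rows. The lower bound comes from an explicit family that exists in every dimension, without Hadamard's conjecture. Every maximizer lies within Frobenius distance $o(\sqrt n)$ of an orthogonal matrix and of a normalized sign matrix. For a normalized random sign matrix, the constant $1/6$ is replaced by $-1/12$ with high probability. This proves that Hadamard matrices outperform random sign matrices in high dimensions, as Sinha observed numerically.

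## 1. Introduction

### 1.1. Introduction

A scientist runs $n$ fair linear tests on $n$ fair coin tosses and reports only the most striking outcome. If the tests are the unit rows of a matrix $A$, the average reported value is
$$\beta(A)=\frac1{2^n}\sum_{x\in\{-1,1\}^n}\|Ax\|_\infty .$$
Steinerberger's *bad science matrix problem* [1] asks for the largest possible value $\beta_n$, and for the matrices that attain it.

For Gaussian data, Šidák's inequality [8] answers the question. Every orthogonal matrix is optimal, with value
$$\mu_n=\sqrt{2\log 2n}-\frac{\log\log 2n+\log4\pi-2\gamma+o(1)}{2\sqrt{2\log 2n}},$$
where $\gamma$ is Euler's constant. On the cube, orthogonal matrices are no longer equivalent; the identity has $\beta=1$. We show that $\beta_n$ exceeds $\mu_n$ for large $n$, and we determine the difference asymptotically.

### 1.2. Existing Results

Steinerberger [1] proved that $\beta_n=(1+o(1))\sqrt{2\log n}$. Albors et al. [2] solved the problem for $n\le4$ and gave explicit matrices within a constant factor of the optimum.

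The closest work is that of Sinha [3]. He showed that random sign matrices have $\beta=\mu_n+O((\log n)^{-1/2})$ with high probability. Under Hadamard's conjecture he obtained the same for an explicit orthogonal family. Using a central limit theorem, he proved the upper bound $\mu_n+o((\log n)^{-1/2})$ for matrices with entries $O(n^{-1/2})$ and uniformly nondegenerate triples of rows. He asked whether these hypotheses can be removed. He also left open whether his orthogonal matrices beat the random ones.

Chernozhukov, Chetverikov, Kato and Koike [4] have since proved a sharp central limit theorem over rectangles with no condition on the covariance; see also [5]. Together with Šidák's inequality, it gives
$$\beta(A)\le\mu_n+(\log n)^{O(1)}\max_{i,k}|a_{ik}|.$$
This error is at least of order $n^{-1/2}$, and the bound is uninformative when some entries are large. For arbitrary matrices, a union bound and the tail inequality of [9] give $\beta_n\le\mu_n+O((\log n)^{-1/2})$.

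## 2. Main results

### 2.1. Overview

*(1) The optimal value.* Theorem 2.1 determines $\beta_n$ up to $o((\log n)^{3/2}/n)$.

*(2) Structure of extremizers.* Theorem 2.2 shows that square matrices attaining this precision are nearly orthogonal and have entries of nearly equal size.

*(3) Constructions.* Theorem 2.3 evaluates $\beta$ for matrices with polynomially small entries and correlations. Corollary 2.4 applies it to Hadamard and random matrices.

### 2.2. Setup

We allow $A$ to be an $n\times m$ matrix with unit rows $a_1,\dots,a_n$ and columns $v_1,\dots,v_m$. We write $\beta(A)=\mathbb E\|Ax\|_\infty$, where $x$ is uniform on $\{\pm1\}^m$. Put $\rho_{ij}=\langle a_i,a_j\rangle$ and
$$\kappa=\frac1n\sum_{i,k}a_{ik}^4,\qquad \tau=\frac1{n^2}\sum_{i,j,k}a_{ik}^2a_{jk}^2,\qquad \omega=\frac1{n^2}\sum_{i\ne j}\rho_{ij}^2 .$$
By Cauchy–Schwarz, $\tau\le\kappa$. All limits are taken as $n\to\infty$.

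### 2.3. Value and structure of extremal matrices

**Theorem 2.1 (Optimal value).** *We have*
$$\beta_n=\mu_n+\Big(\frac16+o(1)\Big)\frac{(2\log n)^{3/2}}n .$$
*The upper bound holds uniformly for matrices with $n$ unit rows and any number of columns.*

**Theorem 2.2 (Structure).** *Let $A=A^{(n)}$ be $n\times n$ matrices with unit rows and $\beta(A)\ge\beta_n-o((\log n)^{3/2}/n)$. Then there are orthogonal matrices $O$ and matrices $E\in\{\pm1\}^{n\times n}$ such that*
$$\|A-O\|_F^2=o(n),\qquad \|A-E/\sqrt n\|_F^2=o(n).$$
*In particular, $A$ has rank $n-o(n)$.*

Since $\|A\|_F^2=n$, both approximations have vanishing relative error. This is the sense in which extremizers are asymptotically Hadamard.

### 2.4. Asymptotic constructions

**Theorem 2.3 (Expansion).** *Fix $c>0$. If $A$ has $n$ unit rows, $\max|a_{ik}|\le n^{-c}$ and $\max_{i\ne j}|\rho_{ij}|\le n^{-c}$, then*
$$\beta(A)=\mu_n+(2\log n)^{3/2}\Big(\frac\tau4-\frac\kappa{12}-\frac\omega4+o\big(\kappa+\omega+n^{-1}\big)\Big).$$

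For the explicit family, let $p$ be the least odd prime with $2(p+1)\ge n$. Paley's construction [15], doubled when $p\equiv3\pmod 4$, gives a Hadamard matrix of order $2(p+1)$. Let $P_n$ be its upper left $n\times n$ block, divided by $\sqrt n$.

**Corollary 2.4.** *For $A=P_n$, and for every normalized Hadamard matrix $A$ of order $n$,*
$$\beta(A)=\mu_n+\Big(\frac16+o(1)\Big)\frac{(2\log n)^{3/2}}n.$$
*If $A$ is an $n\times n$ matrix with independent uniform entries $\pm n^{-1/2}$, then with probability tending to one,*
$$\beta(A)=\mu_n-\Big(\frac1{12}+o(1)\Big)\frac{(2\log n)^{3/2}}n .$$

### 2.5. Open Questions

1. Is some Hadamard matrix an exact maximizer in every sufficiently large order in which one exists? For $n=4$, a Hadamard matrix gives $3/2$, whereas $\beta_4=\sqrt3$ by [2].
2. What is the next term in Theorem 2.1? It may depend on the lattice structure of the coordinates of $Ax$, whose effect we only bound.

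### 2.6. Related Results and Method

The proof has three parts.

* Proposition 3.2 is a stability form of Šidák's inequality with the sharp constant. It quantifies the classical argument that adds one slab at a time. De, Nadimpalli and Servedio [7] earlier bounded Gaussian correlation gaps by second-degree Hermite coefficients, with logarithmic losses. We need the constant, because the loss $\omega/4$ must be set against the gain $\tau/4$.
* Proposition 3.4 is an Edgeworth expansion of the expected maximum that allows singular covariance. Koike [6] obtained high-dimensional Edgeworth expansions for summands with Stein kernels, which signs do not have.
* Lemmas 3.6 and 3.7 show that rows with large $\ell_4$ norm do not help.

We use several standard devices: Slepian interpolation, a randomized Lindeberg exchange in the spirit of Deng and Zhang [17], Stein's method, Richardson extrapolation, and the Gram matrix identity behind Welch's bound [18].

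## 3. Proofs

### 3.1. Notation and Classical Tools

Throughout, $n$ is large and estimates are uniform in $A$ and $m$. For vectors, $\|\cdot\|$ is the sup norm. The standard Gaussians $g\in\mathbb R^m$, $G\in\mathbb R^n$ and $\xi\in\mathbb R$ are independent of each other and of $x$. The normal density is $\varphi$.

Put $\lambda(u)=n\mathbb P(|\xi|>u)$ and define $t$ by $\lambda(t)=1$. Then $t\sim\sqrt{2\log n}$ and $e^{-t^2/2}\asymp t/n$. The quantity $\lambda(t+s/t)$ is asymptotic to $e^{-s}$ for bounded $s$, comparable to $e^{-s}$ for $|s|\le2t$, and at most $e^{-s}$ for $s\ge0$. We write
$$r_{ij}=t^2\rho_{ij},\qquad \eta_i=t^4\|a_i\|_4^4,\qquad \eta_i^*=\min(\eta_i,1),\qquad \bar\eta^*=\frac1n\sum_i\eta_i^* .$$

A row may contain an independent Gaussian component, which contributes nothing to $\eta_i$, $\kappa$ or $\tau$. Such a component is a limit of many equal entries placed in new columns, so estimates uniform in $m$ cover it.

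We use four published inequalities.

* **(S)** [8] Let $Z$ be a centered Gaussian vector with unit variances. Multiplying its correlations $\rho_{ij}$, $i\ne j$, by $\vartheta_i\vartheta_j$ with $\vartheta_i\in[0,1]$ does not increase $\mathbb P(\|Z\|\le u)$.
* **(T)** [9] For a unit vector $a$, we have $\mathbb P(\langle a,x\rangle\ge u)\le C\,\mathbb P(\xi\ge u)$.
* **(P)** [10] For a centered Gaussian vector $Z$, the function $(u,z)\mapsto\mathbb P(\|Z+z\|\le u)$ is log-concave. Being even in $z$, it is largest at $z=0$.
* **(BL)** [11] Under a density proportional to $e^{-W}$ with $\nabla^2W\succ0$, we have $\operatorname{Var}f\le\mathbb E\langle(\nabla^2W)^{-1}\nabla f,\nabla f\rangle$.

Define the *Gaussian loss* $L$ by
$$D(u)=\mathbb P(\|Ag\|\le u)-\mathbb P(\|G\|\le u)\ge0,\qquad L(A)=t\int_0^\infty D(u)\,du=t(\mu_n-\mathbb E\|Ag\|).$$
The density of $\|G\|$ is at most $Ct$, so monotonicity of distribution functions gives
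$$\sup_u D(u)\le C\sqrt{L(A)}.\tag{1}$$
For $Z^\theta=\sqrt\theta\,Ag+\sqrt{1-\theta}\,G$, Gaussian integration by parts gives
$$\frac d{d\theta}\mathbb Eh(Z^\theta)=\frac12\sum_{i\ne j}\rho_{ij}\,\mathbb E\,\partial_{ij}h(Z^\theta).\tag{2}$$
Finally, consider two standard normals with correlation $\rho$. Where $\rho yy'<0$ and $\max(|y|,|y'|)\ge1$, their joint density is at most
$$C\varphi(y)\varphi(y')e^{-|\rho yy'|}.\tag{3}$$
For $|\rho|=1$ this region has no mass.

### 3.2. Stability in Šidák's Inequality

**Lemma 3.1.** *Fix $\delta\in(0,1/10)$ and $s_0>0$. For every $A$ and every $\theta\in[t^{-2},1-\delta]$ there is $S\subset[n]$ such that, for $|u-t|\le s_0/t$ and $\lambda=\lambda(u)$,*
$$D(u)+Ct^2n^{-\frac{1-\theta}{1+\theta}}\ \ge\ (1-\delta)\lambda^2e^{-\lambda}\frac{\theta^2}{4n^2}\sum_{i,j\in S}r_{ij}^2+c\,\frac{|S^c|}n .$$
*Here $c,C>0$ depend only on $\delta$ and $s_0$.*

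*Proof.* Put $Y=Ag$, $p(y)=\mathbb P(|\sqrt\theta y+\sqrt{1-\theta}\,\xi|>u)$ and $p_j=p(Y_j)$. The variable $X=\sum_jp_j-\lambda$ has mean zero. The number $\mathbb Ep_j^2$ is the probability that two normals with correlation $\theta$ both exceed $u$ in absolute value. Hence
$$\sum_j\mathbb Ep_j^2\le4ne^{-u^2/(1+\theta)}\le Ct^2n^{-\frac{1-\theta}{1+\theta}}.\tag{4}$$
Use (S) and $\prod(1-p_j)\ge e^{-\sum p_j}-\sum p_j^2$, followed by convex duality. For every random variable $\chi$ with $|\chi|\le1/2$, this gives
$$D(u)+\sum_j\mathbb Ep_j^2\ge e^{-\lambda}\,\mathbb E[e^{-X}-1+X]\ge e^{-\lambda}\,\mathbb E\big[\chi X-\tfrac12(1+|\chi|)\chi^2\big].\tag{5}$$

Choose a small constant $b>0$, and then a much smaller constant $b_1>0$. Let $S$ maximize $b_1|S|-\frac1{2n}\sum_{i,j\in S}\theta^2r_{ij}^2$, and put $d_j=\frac1n\sum_{i\in S}\theta^2r_{ij}^2$. Adding or deleting one index shows that $d_j\le2b_1$ on $S$ and $d_j\ge b_1/2$ off $S$. Define
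$$Q=\frac{\theta t^2}n\sum_{i\in S}a_ia_i^{\top},\qquad \nu=\|Q\|_F^2=\frac1n\sum_{j\in S}d_j\le2b_1,\qquad q=\tfrac12(\langle Qg,g\rangle-\operatorname{tr}Q).$$
Then $\mathbb Eq=0$ and $\mathbb Eq^2=\nu/2$. Let $\tilde q=\max(-b,\min(q,b))$.

Let $\mathbb P_j$ denote conditioning on $|Z_j^\theta|>u$. Write $g=Y_ja_j+g^\perp$ and $e_j=\langle Qa_j,a_j\rangle=d_j/(\theta t^2)$. Then
$$q=\tfrac12e_jY_j^2+Y_jw+q^\perp ,$$
where $w$ and $q^\perp$ depend only on $g^\perp$. The variable $w$ is Gaussian with $\mathbb Ew^2\le\sqrt\nu\,e_j$, and $\|q^\perp\|_{L^4}\le C\sqrt\nu$.

Under $\mathbb P_j$, the vector $g^\perp$ keeps its law and stays independent of $Y_j$. The ratio $Y_j^2/(\theta t^2)$ has bounded moments and exceeds $1/2$ with probability at least $1/2$. Direct computation gives $\mathbb E_jq=(1+o(1))d_j/2$ and $\mathbb E_jq^4\le C(d_j^4+\nu^2)$.

If $d_j\le b^2$, the inequality $|\tilde q-q|\le q^4/b^3$ yields
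$$\mathbb E_j\tilde q-\mathbb E\tilde q\ge(1-b)d_j/2-Cb^{-3}\nu^2 .$$
If $d_j>b^2$, the inequality $q\ge\frac14e_jY_j^2-w^2/e_j+q^\perp$ yields
$$\mathbb E_j\tilde q-\mathbb E\tilde q\ge cb^2-C\sqrt\nu\ge b_1 .$$
Therefore
$$\mathbb E[\tilde qX]=\frac\lambda n\sum_j(\mathbb E_j\tilde q-\mathbb E\tilde q)\ge\lambda\Big((1-2b)\frac\nu2+\frac{b_1|S^c|}{8n}\Big).$$
Taking $\chi=\lambda\tilde q$ in (5) proves the lemma. ∎

The error (4) is too large when $L$ is close to $1/n$. The next proposition removes it.

**Proposition 3.2.** *If $L(A)\to0$, there are sets $S\subset[n]$ with $|S^c|=o(n)$ and*
$$L(A)\ge\frac{1-o(1)}{4n^2}\sum_{i\ne j\in S}r_{ij}^2 .$$

*Proof.* Fix $\delta$ and $s_0$ as above. Let $\Sigma$ be the minimum of $n^{-2}\sum_{i\ne j\in S}r_{ij}^2$ over sets with $|S^c|\le\delta n$. We prove that, uniformly for $|u-t|\le s_0/t$,
$$D(u)\ge(1-C_0\delta)\lambda^2e^{-\lambda}\,\Sigma/4,\tag{6}$$
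where $C_0$ denotes an absolute constant. Since $\int e^{-2s}\exp(-e^{-s})\,ds=1$, the proposition follows by letting $\delta\to0$ and $s_0\to\infty$ slowly.

If $D(u)\ge n^{-\delta/4}$, then (6) follows from (1) and Lemma 3.1 with $\theta=1-\delta$. So assume $D(u)<n^{-\delta/4}$. The same lemma gives $n^{-2}\sum_{i,j}\rho_{ij}^2\le n^{-c}$. Hence $\|A\|_{\rm op}^2\le n^{1-c/2}$, and $\frac1n\sum_jr_{ij}^2=o(1)$ uniformly in $i$.

*Step 1: a typical event.* Keep the notation of the preceding proof. Put $\psi=-\log(1-p)$, which is even and convex. By (2),
$$\frac d{d\theta}\mathbb P(\|Z^\theta\|\le u)=\frac1{2\theta}\sum_{j\ne l}\rho_{jl}\,\mathbb E\Big[p'(Y_j)p'(Y_l)\prod_{k\ne j,l}(1-p_k)\Big].$$
Its integral over $[1-2\delta,1-\delta]$ is at most $D(u)$.

On this interval, $\mathbb E|p'(\xi)|\le Ct/n$, and $p+|p'|\le n^{-2}$ on $[-1,1]$. By (3), the negative parts of the integrands therefore have total expectation at most $Ct^2n^{-2}\sum|\rho_{jl}|\le n^{-c}$. So we can fix $\theta$ in this interval with
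$$\mathbb E\Big[e^{-\sum_k\psi(Y_k)}\sum_{j\ne l}|\rho_{jl}\,p'(Y_j)p'(Y_l)|\Big]\le n^{-c}.$$

On the interval where $p\le2/t$, the formula for $p$ shows that $p''$ is positive and convex, and that
$$p''\le\psi''\le Ct^2\psi,\qquad |\psi'|+|\psi'''|\le Ct\,\psi'',\qquad p\le C|p'|+n^{-2}.\tag{7}$$

Let $N_i=\sum_{j<i}p_j$. By (S) and (4), $\mathbb Ee^{-N_i}\le e^{-\mathbb EN_i}+o(1)$. Hence $\mathbb E|N_i-\lambda i/n|\to0$ uniformly in $i$. Since $N_i$ increases with $i$, also $\max_i|N_i-\lambda i/n|\to0$ in probability.

Combining these facts with (4), we obtain an event $\mathcal G$ of probability $1-o(1)$ on which
$$\max_jp_j\le n^{-c},\qquad \Big\|\sum_j\psi''(Y_j)a_ja_j^\top\Big\|_F\le n^{-c},\qquad \max_i\Big|\sum_{j<i}\psi(Y_j)-\frac{\lambda i}n\Big|=o(1).$$
For the middle estimate, note that the squared norm equals $\sum_{j,l}\rho_{jl}^2\psi''(Y_j)\psi''(Y_l)$.

Now $\frac\lambda n\sum_j\mathbb P_j(\mathcal G^c)=\mathbb E[N_{n+1};\mathcal G^c]\to0$. So $\mathbb P_j(\mathcal G^c)\to0$ uniformly over a set $S$ of $n-o(n)$ indices.

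*Step 2: conditioning on one coordinate.* Fix $i$, and put
$$K_i=\{|Z_j^\theta|\le u\text{ for all }j<i\},\qquad f(z)=\mathbb P(K_i\mid Z_i^\theta=z),\qquad \ell=-\log(f/f(0)).$$
The function $\ell$ is even and convex. Along the line $g_y=g+(y-Y_i)a_i$, define
$$V(y)=\sum_{j<i}\psi(\langle a_j,g_y\rangle),\qquad H(y)=\sum_{j<i}\psi''(\langle a_j,g_y\rangle)a_ja_j^\top .$$

Given $Z_i^\theta=z$, the vector $g$ has mean $\sqrt\theta z\,a_i$ and covariance $R^2=I-\theta a_ia_i^\top\preceq I$. Differentiate $\log f$ twice and apply (BL) to the variance term. We have
$$H-HR(I+RHR)^{-1}RH\succeq H/(1+\|H\|_{\rm op}),$$
and $f(z)\le f(0)$. It follows that
$$f(0)\,\ell''(z)\ge\theta\,\mathbb E\Big[\frac{e^{-V}V''}{1+\|H\|_{\rm op}}\big(\sqrt\theta z+\sqrt{1-\theta}\,\xi\big)\Big].$$
Now use $\ell(u)=\frac12\int(u-|z|)_+\ell''(z)\,dz$ and Jensen's inequality. With $T=\sqrt\theta u-2$, we get
$$f(0)\ell(u)\ge\mathbb E\mathcal I,\qquad \mathcal I=\frac12\int_{-T}^T(T+1-|y|)\frac{e^{-V(y)}V''(y)}{1+\|H(y)\|_{\rm op}}\,dy.\tag{8}$$

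*Step 3: a pointwise bound.* We claim that, on $\mathcal G$,
$$\mathcal I\ge(1-C_0\delta)e^{-\lambda i/n}\,\frac{t^2}2\sum_{j<i}w_j\,\rho_{ij}^2\,p''(Y_j).\tag{9}$$
Here $w_j=\mathbf 1\{|Y_i|\le\delta t\}$ if $|\rho_{ij}|<\delta/2$, and $w_j=t\,\mathbf 1\{|Y_i|\le T-2\}$ otherwise. The right side is at most $t^3n^{-c}$, and we may assume $|Y_i|\le T$. Let
$$\Theta(y)=\sum_{j<i}\Big(|\psi(\langle a_j,g_y\rangle)-\psi(Y_j)|+|\psi''(\langle a_j,g_y\rangle)-\psi''(Y_j)|\Big).$$
While $\Theta\le1/t$, we have $V\le V(Y_i)+1/t$ and $\|H\|_{\rm op}\le2/t$. In this range, (7) and Cauchy–Schwarz also give $|\Theta'|\le Ct^2\sqrt{V''}$.

Suppose $\Theta$ reaches $1/t$ in $[-T,T]$. Then $\int V''\ge ct^{-7}$ between $Y_i$ and the nearest such point. Thus $\mathcal I\ge ct^{-7}$, and (9) holds.

Otherwise, the bounds on $V$ and $H$ hold on all of $[-T,T]$, and there
$$V''(y)\ge\sum_{j<i}\rho_{ij}^2\,p''(Y_j+\rho_{ij}(y-Y_i)).$$
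For a term with $|\rho_{ij}|<\delta/2$ and $w_j\ne0$, bound the weight in (8) below by $(T-\delta t-|y-Y_i|)_+$ and use convexity of $p''$. For any other term with $w_j\ne0$, move $y$ by a distance in $[1/2,1]$ in the direction that increases $|\langle a_j,g_y\rangle|$. Since $p_j\le n^{-c}$, this multiplies $p''$ by at least $e^{ct}$. This proves (9).

*Step 4: summation.* Under $\mathbb P_j$, the difference $|Y_j|-\sqrt\theta u$ is bounded in probability. So $p''(Y_j)/p_j\sim\theta t^2$ in probability. Also, $Y_i$ has the law of $\rho_{ij}\sqrt\theta Z_j^\theta+(1-\theta\rho_{ij}^2)^{1/2}\xi$. Thus $w_j\ne0$ with probability $1-o(1)$ when $|\rho_{ij}|<\delta/2$, and with probability at least $c$ otherwise. Now (8) and (9) give
$$f(0)\ell(u)\ge W_i:=(1-C_0\delta)e^{-\lambda i/n}\frac\lambda{2n}\sum_{j<i,\ j\in S}r_{ij}^2 ,\qquad W_i=o(1).$$

Consider the increment
$$\mathbb P(K_{i+1})-(1-\lambda/n)\mathbb P(K_i)=\frac\lambda n\Big(\mathbb Ef(\xi)-\mathbb E\big[f(\xi)\ \big|\ |\xi|>u\big]\Big).$$
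By (S), $f(0)\ge\mathbb Ef(\xi)\ge e^{-\lambda}-o(1)$. If $\ell(u)>\lambda+2$, the last parenthesis is at least a positive constant. Otherwise, by convexity of $\ell$, it is at least
$$\mathbb P(|\xi|\le\sqrt t)\,\big(f(\sqrt t)-f(u)\big)\ge(1-o(1))f(0)(1-e^{-\ell(u)}).$$
In both cases it is at least $(1-o(1))W_i$. Multiplying the increment by $(1-\lambda/n)^{n-i}$ and summing over $i$ proves (6). ∎

### 3.3. Smoothing Framework

Fix $\alpha>0$, and let $t^4/n\le\varepsilon\le t^{-\alpha}$. A quantity is *negligible* if it is $O(\varepsilon^K)$ for every $K$. Multiplication by a fixed power of $t$ preserves this property. Put
$$\Lambda=\exp\sqrt{\log(1/\varepsilon)},\qquad u_0=t-\frac{\log\Lambda}t,\qquad u_1=t+\frac\Lambda t .$$
Then $\Lambda=\varepsilon^{-o(1)}$, while $e^{-\sqrt\Lambda}$ is negligible.

Let $\zeta$ be a constant multiple of a fixed positive power of $\varepsilon$, and put $\sigma=\zeta/t$ and $B=\Lambda^4/\sigma$. **In a factor $\zeta^{-C}$, the exponent is always absolute.** For large $n$, such a factor absorbs constants and fixed powers of $\Lambda$.

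For a level $u\ge u_0-1/t$, we now define
$$\psi^0(y)=-\log\mathbb P(|y+\sigma\xi|\le u),\qquad \psi(y)=\psi^0(y)+e^{-\Lambda-tu}\cosh(ty).$$
Write $z=(u-|y|)/\sigma$. For $z\ge0$, we have $\psi^0\asymp\mathbb P(\xi>z)$, and the $q$th derivative of $\psi^0$ is $O(\sigma^{-q}(1+z)^q\psi^0)$. For $z<0$, we have $\psi^0\asymp1+z^2$. There the first derivative is $O((1+|z|)/\sigma)$. The higher ones are $O(\sigma^{-q})$, since they are given by cumulants of a truncated normal law.

The added term dominates when $z\ge\Lambda$. Consequently
$$|\psi^{(q)}|\le C_q(\Lambda/\sigma)^q\psi,\qquad |\partial_u\psi|\le C(\Lambda/\sigma)\psi,\qquad \min(\psi,1)\le Ce^{t(|y|-u)}.\tag{10}$$
Moreover, $\psi'(y)$ has the sign of $y$, and $|\psi'|\ge ct\min(\psi,1)$ for $|y|\ge1$.

We also have
$$\mathbb E\min(\psi(Y),1)\le\frac{C\Lambda}n,\qquad \mathbb E\big[\psi(Y)e^{-\psi(Y)}\big]\le\frac{C\zeta}ne^{-t(u-t)}.\tag{11}$$
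Both bounds hold for a centered normal $Y$ of variance $1+O(t^{-2})$. To see this, use $\psi^0e^{-\psi^0}\le Ce^{-z^2/4}$ and the bound $Ce^{-t|y|+t^2/2}$ on the density. By (T), the first bound also holds for any unit linear form in signs and Gaussians.

For a vector $y$ with at most $n$ coordinates, put
$$\psi_i=\psi(y_i),\qquad V=\sum_i\psi_i,\qquad F=e^{-V},\qquad \pi_i=\frac{\psi_i}{1+V},$$
$$\Omega=e^{-V}+e^{-\Lambda}(1+V)^{-\Lambda},\qquad h_I=\Omega\prod_{i\in I}\psi_i .$$
We write $V_u$ and $F_u$ to display the level. All index sets $I$ have bounded size, so $h_I\le C\prod_{i\in I}\min(\psi_i,1)$.

Call $y$ *tame* if $\Xi(y):=\sum_ie^{t(|y_i|-u_0)}\le e^{\Lambda/2}$. A vector with $1$-sub-Gaussian coordinates has $\mathbb E\Xi\le Ct\Lambda$, so it is tame outside a negligible event. For tame $y$, up to negligible errors,
$$F(y)=\mathbb P(\|y+\sigma G\|\le u),\qquad \mathbf 1\{\|y\|\le u-\Lambda\sigma\}\le F\le\Omega\le\mathbf 1\{\|y\|\le u+\Lambda\sigma\}.\tag{12}$$

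As functions of $V$, the $q$th derivatives of $F$ and $\Omega$ are at most $C\Lambda^{2q}(1+V)^{-q}\Omega$ in absolute value. The chain rule and (10) give
$$|\partial_{j_1}\cdots\partial_{j_q}h_I|\le B^qh_I\prod_{j\in\{j_1,\dots,j_q\}\setminus I}\pi_j .\tag{13}$$
The derivatives of $F$ obey the bound for $I=\emptyset$. Since $\sum_j\pi_j\le1$, summing (13) over any of the differentiation indices costs a bounded factor. Translating $y$ by $v$ changes $h_I$ and $\pi_j$ by a factor at most $e^{CB\|v\|}$.

Call $I$ *weak* if $|r_{ij}|\le1$ for all distinct $i,j\in I$. In that case the density of $(Z_i^\theta)_{i\in I}$ is at most $C$ times a product of normal densities of variance $1+|I|t^{-2}$. By (11),
$$\mathbb Eh_I(Z^\theta)\le(C\zeta\Lambda/n)^{|I|}\qquad(I\ne\emptyset\text{ weak}).\tag{14}$$

For the Lindeberg exchange, let $X_k^\vartheta$ equal $x_k$ with probability $\vartheta$ and $g_k$ otherwise, independently over $k$. With $W_k=AX^\vartheta-v_kX_k^\vartheta$,
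$$\frac d{d\vartheta}\mathbb Eh(AX^\vartheta)=\sum_k\mathbb E\big[h(W_k+v_kx_k)-h(W_k+v_kg_k)\big].$$
Suppose $B\max|a_{ik}|\le1$. The first three moments of $x_k$ and $g_k$ agree. The translation bound lets us estimate all Taylor remainders at the common point $AX^\vartheta$. Thus (13) gives
$$\Big|\frac d{d\vartheta}\mathbb Eh_I(AX^\vartheta)\Big|\le\zeta^{-C}\max_i\eta_i\cdot\mathbb Eh_I(AX^\vartheta),\qquad |\mathbb EF(Ax)-\mathbb EF(Ag)|\le\zeta^{-C}\max_i\eta_i .\tag{15}$$
The same holds after a fixed translation of the argument.

Finally, write $\langle h\rangle_W=t\int_{u_0}^{u_1}\mathbb Eh(W)\,du$, and write $\langle h\rangle_\theta$ when $W=Z^\theta$. Sums over pairs below exclude the diagonal, except for sums over $i,j\in S$.

**Lemma 3.3.** *Suppose $L(A)=O(\varepsilon)$.*

1. *There is a set $S$ with $|S^c|\le Cn\varepsilon$ and $\sum_{i,j\in S}r_{ij}^2\le C\Lambda\varepsilon n^2$.*
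2. *The probability $\mathbb P(\|Ag\|\le u_0+1/t)$ is negligible. For this conclusion it suffices that $t\int_{u_0}^tD\le\varepsilon^c$ for a fixed $c>0$.*
3. *For $0<w\le1$,*
$$\int_0^1\sum_{|r_{ij}|>w}|r_{ij}|\langle h_{ij}\rangle_\theta\,d\theta\le\zeta^{-C}w^{-2}\varepsilon,\qquad \sum_{|r_{ij}|>1}\langle h_{ij}\rangle_1\le\zeta^{-C}\varepsilon .\tag{16}$$

*Proof.* For part 1, integrate Lemma 3.1 in $u$. If $\varepsilon\ge n^{-1/4}$, take $\theta=1/2$. Otherwise $t^4\le\Lambda$, and we take $\theta=t^{-2}$.

For part 2, the function $p(s)=\mathbb P(\|Ag\|\le t+s/t)$ is increasing and log-concave, with $p(0)\ge1/3$. At $s_1=-\log\log(1/\varepsilon)-C$, the hypothesis gives $p(s_1)\le2\varepsilon^c$. Hence $p(s)\le(6\varepsilon^c)^{s/s_1}$ for $s\le s_1$. The claim follows because $\log\Lambda/|s_1|\to\infty$.

For part 3, note that part 1 gives $\sum\min(r_{ij}^2,1)\le C\Lambda\varepsilon n^2$. Let $\mathcal S$ be the first quantity in (16). Split
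$$2\frac d{d\theta}\langle F\rangle_\theta=\sum_{i\ne j}\rho_{ij}\langle\psi_i'\psi_j'F\rangle_\theta=Q_\le(\theta)+Q_>(\theta)$$
according to whether $|r_{ij}|\le w$. By (12) and (S), its integral over $[0,1]$ is at most $C\varepsilon$.

In $Q_>$, coordinates with $|y_i|<t/2$ contribute negligibly, since their $\psi_i$ have negligible sum. The region $V>\Lambda$ also contributes negligibly. The same is true in $\mathcal S$. Elsewhere,
$$|\psi_i'\psi_j'|F\ge ct^2\Lambda^{-2}h_{ij}.$$
By (3) and (11), the negative part of each remaining term has expectation at most $\zeta^{-C}n^{-2}|r_{ij}|e^{-\theta|r_{ij}|/4}$. There are at most $C\Lambda\varepsilon n^2w^{-2}$ terms. Hence
$$\int_0^1Q_>\ge c\Lambda^{-2}\mathcal S-\zeta^{-C}w^{-2}\varepsilon .$$

By symmetry, $Q_\le(0)=0$. Its derivative is half the sum of $\rho_{ij}\rho_{kl}\langle\partial_{ijkl}F\rangle_\theta$ over $|r_{ij}|\le w$ and $k\ne l$. If $|r_{kl}|\le w$, use $|\rho_{ij}\rho_{kl}|\le\rho_{ij}^2+\rho_{kl}^2$ with (13) and (14). Otherwise use $|r_{ij}|\le w$ and sum (13) over $i,j$. This gives $|Q_\le|\le\zeta^{-C}(\varepsilon+w\mathcal S)$. Altogether,
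$$\mathcal S\le\zeta^{-C}(w^{-2}\varepsilon+w\mathcal S).$$
This proves the first bound for $w\le\zeta^{C+1}$. Monotonicity in $w$ extends it to all $w\le1$, with a larger $C$.

For the second bound, apply (2) to $h=\sum_{|r_{ij}|>1}h_{ij}$. At $\theta=0$, part 1 and (11) give $\langle h\rangle_0\le\zeta^{-C}\varepsilon$. By (13),
$$\sum_{k,l}|\partial_{kl}h|\le CB^2h,\qquad |\partial_{kl}h|\le CB^2h_{kl}\quad(k\ne l).$$
Use the former for $|r_{kl}|\le1$ and the latter otherwise. The first bound in (16), with $w=1$, controls both contributions. ∎

### 3.4. Comparison of Signs and Gaussians

**Proposition 3.4.** *Fix $\alpha>0$ and let $t^4/n\le\varepsilon\le t^{-\alpha}$. If $L(A)+t^4\kappa=O(\varepsilon)$ and $\max_i\eta_i\le\varepsilon^\alpha$, then*
$$\beta(A)-\mathbb E\|Ag\|=t^3\Big(\frac\tau4-\frac\kappa{12}\Big)+o(\varepsilon/t).$$

*Proof.* We prove the formula for the smoothed norm $f_\sigma(y)=\mathbb E\|y+\sigma G\|$, and then extrapolate to $\sigma=0$.

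*Step 1: the smoothed expansion.* Choose $c_0>0$ sufficiently small in terms of $\alpha$, and let $\zeta\ge\varepsilon^{c_0}$. Then $B\max|a_{ik}|\le\varepsilon^{\alpha/5}$, and (15) gives
$$\mathbb Eh_I(Ax)\le2\,\mathbb Eh_I(Ag).\tag{17}$$
By (12), (17) and Lemma 3.3, levels below $u_0$ contribute negligibly, with or without smoothing. In particular, $\mathbb P(\|Ax\|\le u_0)$ is negligible. Levels above $u_1$ contribute negligibly by a union bound.

Put $\mathcal T=\sum_k\partial_{v_k}^4F$. In the Lindeberg exchange, retain the fourth-order term, whose coefficient is $(1-3)/24$. The remainder is at most
$$CB^5\sum_{i,k}|a_{ik}|^5\,\mathbb E\min(\psi_i,1).$$
A second exchange shows that the $\vartheta$-derivative of $\mathbb E\mathcal T(AX^\vartheta)$ is at most $\zeta^{-C}\varepsilon^\alpha\sum_i\eta_i\,\mathbb E\min(\psi_i,1)$ in absolute value. By (11),
$$\langle F\rangle_{Ax}-\langle F\rangle_1=-\tfrac1{12}\langle\mathcal T\rangle_1+O(\zeta^{-C}\varepsilon^{1+\alpha/5}).$$

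Both $h=\mathcal T$ and $h=\sum_{i\ne j}\eta_ih_{ij}$ satisfy, by (13),
$$\sum_{k,l}|\partial_{kl}h|\le\zeta^{-C}t^2\sum_i\eta_i\min(\psi_i,1),\qquad |\partial_{kl}h|\le\zeta^{-C}t^2\varepsilon^\alpha h_{kl}\quad(k\ne l).$$
In (2), use the first estimate for $|r_{kl}|\le w=\varepsilon^{\alpha/3}$. For the other pairs, use the second estimate and (16). We obtain
$$|\langle h\rangle_1-\langle h\rangle_0|\le\zeta^{-C}\varepsilon^{1+\alpha/3}.$$

At $\theta=0$ the coordinates are independent. Let $b_q=\mathbb E[(e^{-\psi})^{(q)}(\xi)]$, which vanishes for odd $q$. Put $\varsigma^2=1+\sigma^2$ and $v=u/\varsigma$. Up to negligible multiples of $1/n$,
$$b_0=1-\lambda(v)/n,\qquad b_2=-2\varsigma^{-2}v\varphi(v),\qquad b_4=-2\varsigma^{-4}(v^3-3v)\varphi(v).$$
Substituting $v=t+s/t$ and using dominated convergence,
$$t\int_{u_0}^{u_1}nb_4b_0^{n-1}\,du\sim-t^4,\qquad t\int_{u_0}^{u_1}n^2b_2^2b_0^{n-2}\,du\sim t^4 .\tag{18}$$
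Thus $\langle\mathcal T\rangle_0=t^4(3\tau-\kappa)+o(\varepsilon)$. We conclude that
$$\mathbb Ef_\sigma(Ax)-\mathbb Ef_\sigma(Ag)=t^3\Big(\frac\tau4-\frac\kappa{12}\Big)+o(\varepsilon/t).\tag{19}$$

For the other choice of $h$, (11) gives $\langle h\rangle_0\le C\varepsilon\zeta^2\int e^{-2s}\exp(-ce^{-s})\,ds$. Together with (17), this yields
$$\sum_{i\ne j}\eta_i\langle h_{ij}\rangle_{Ax}\le C\zeta^2\varepsilon .\tag{20}$$

*Step 2: few rows compete for the maximum.* From now on take $\zeta=\varepsilon^{c_1}$, with $c_1>0$ much smaller than $c_0$. Fix an integer $k>3/c_1$. Put
$$M=\|y\|,\qquad I(y)=\{i:|y_i|\ge M-\sigma\}.$$
Call $y$ *regular* if it is tame, $u_0\le M\le u_1-2/t$, $V_M(y)\le2k$, and $I(y)$ is weak. We claim that
$$\mathbb P(Ax\text{ is not regular})\le\zeta^{-C}\varepsilon,\qquad \mathbb E\Big[\sum_{i\in I(Ax)}\eta_i\,;\ Ax\text{ regular},\ |I(Ax)|\ge2\Big]\le C\zeta\varepsilon .\tag{21}$$

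The first two conditions fail with negligible probability, so assume that they hold.

Suppose $V_M\le2k$. For $i\in I(y)$ and $u\in[M,M+\sigma]$, we have $\psi_i\ge c$. Hence $|I(y)|\le Ck$, and $t\int h_{ij}\,du\ge c\zeta$ for distinct $i,j\in I(y)$. Now (20) gives the second claim. By (16) and (17), this case occurs with a non-weak $I(Ax)$ with probability at most $\zeta^{-C}\varepsilon$.

Suppose instead that $V_M>2k$. By tameness, $V_{u^*}=2k$ at some $u^*\in[M,u_1-1/t]$. On $[u^*,u^*+1/B]$, (10) gives $k\le V\le2k$, and every $\psi_i$ is at most $1$. Hence, on this interval,
$$c\le\sum_{|I|=k}h_I\le C\sum_{|r_{ij}|>1}h_{ij}+\sum_{|I|=k,\ I\text{ weak}}h_I .$$
By (14), (16) and (17), this case has probability at most $\zeta^{-C}(\varepsilon+(C\zeta\Lambda)^k)$. This proves (21).

*Step 3: reduction to bounded dimension.* Put $\sigma_0=\varepsilon^{c_0}/t$. For a large fixed integer $q$, let
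$$\Delta=\sum_{j=0}^q(-1)^j\binom qj f_{\sqrt j\,\sigma_0}.$$
We will show that
$$\mathbb E\Delta(Ax)=o(\varepsilon/t),\qquad \mathbb E\Delta(Ag)=o(\varepsilon/t).\tag{22}$$
Combined with (19) for $j=1,\dots,q$, this proves the proposition.

The second estimate in (22) follows from the first. Replace each column $v_k$ by $N$ copies of $v_k/\sqrt N$, which preserves the hypotheses, and let $N\to\infty$.

We always have $|\Delta|\le Ct\sigma_0$. For tame $y$ with $\|y\|\ge u_0$, the exponential moment bound for a maximum gives $|\Delta(y)|\le C\Lambda\sigma_0$.

Put $\ell=\log(1/\varepsilon)\le t^2$ and $\sigma_1=\sigma\ell^{-3/4}$. Obtain $x'$ from $x$ by flipping each sign independently with probability $\sigma_1^2$. The pair $(x,x')$ is exchangeable. Write $Y=Ax$ and $Y'=Ax'$. Outside a negligible event,
$$|Y_i-Y_i'|\le\sigma/10\quad\text{whenever}\quad\max(|Y_i|,|Y_i'|)\ge u_0-1/t .\tag{23}$$

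To see this, fix $i$. By Chernoff's bound, the sum of $a_{ik}^2$ over the flipped coordinates is at most $2\sigma_1^2$ outside a negligible event, which is independent of $x$. Given such a set of flips, apply the exponential moment bound to $tY_i\pm\sqrt\ell\,(Y_i-Y_i')/(2\sigma_1)$. It gives
$$\mathbb P\big(Y_i\ge u_0-1/t,\ |Y_i-Y_i'|>\sigma/10\big)\le\frac{Ct\Lambda}n\,e^{3\ell-\ell^{5/4}/20}.$$
Symmetry and a union bound prove (23).

By (21), the event that $Y'$ is not regular contributes at most $C\Lambda\sigma_0\zeta^{-C}\varepsilon=o(\varepsilon/t)$ to $\mathbb E|\Delta(Y)|$.

Suppose $Y'$ is regular. Put $I=I(Y')$ and $X=(\operatorname{sgn}(Y_i')Y_i)_{i\in I}$. On $\mathbb R^I$, let $\mathsf m$ be the maximum of the coordinates, and let $\mathsf P$ be convolution with the centered Gaussian law of covariance $\sigma_0^2$ times the identity.

By (23), all other signed coordinates of $Y$ lie at least $\sigma/2$ below $\mathsf m(X)$. Since $\sigma/\sigma_0\ge\Lambda$, a Gaussian union bound shows that $\Delta(Y)-(1-\mathsf P)^q\mathsf m(X)$ is negligible for tame $Y$. If $|I|=1$, then $(1-\mathsf P)^q\mathsf m=0$.

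*Step 4: the lattice error.* Condition on $x'$, with $Y'$ regular and $d=|I|\ge2$. The signs $x_k$ remain independent. Put
$$\varrho=d\,t^{-2}\Big(\sum_{i\in I}\eta_i\Big)^{1/2}\le\sigma_1 .$$
For $s\in\mathbb R^I$, let $w=\sum_{i\in I}s_i\operatorname{sgn}(Y_i')a_i$. Since $I$ is weak, $\|w\|_2^2\ge\|s\|_2^2/2$. If $\|s\|_2\le1/\varrho$, then also $\|w\|_4^4\le\|s\|_2^2$. The inequality $\sin^2y\ge y^2-y^4/3$ now gives
$$\big|\mathbb E[e^{\mathrm i\langle s,X\rangle}\mid x']\big|\le\exp\Big(-\sigma_1^2\sum_k\sin^2w_k\Big)\le e^{-\sigma_1^2\|s\|_2^2/6}\qquad(\|s\|_2\le1/\varrho).\tag{24}$$

Let $U$ be an independent symmetric random vector with a Schwartz density whose Fourier transform is supported in the unit ball. Then
$$0\le\mathbb E\,\mathsf m(y+\varrho U)-\mathsf m(y)\le\sum_{i\ne j}\mathbb E\big(\varrho|U_i-U_j|-|y_i-y_j|\big)_+ .$$
Esseen's inequality [14] bounds the probability of an interval of length $\varrho$ by $C\varrho$ times the integral of the modulus of the characteristic function over $[-1/(2\varrho),1/(2\varrho)]$. By (24), $X_i-X_j$ lies in any such interval with conditional probability at most $C\varrho/\sigma_1$. So replacing $X$ by $X+\varrho U$ changes the conditional expectation of $(1-\mathsf P)^q\mathsf m$ by at most $C\varrho^2/\sigma_1$.

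Let $p$ be the conditional density of $X+\varrho U$. Fourier inversion and (24) give
$$\|(1-\mathsf P)^{q-1}p\|_{L^\infty}\le C(\sigma_0/\sigma_1)^{2q-2}\sigma_1^{-d}.$$
Use this on the ball of radius $\sigma_1/\varepsilon$ about the mean, and Chebyshev's inequality outside that ball. The dimension $d$ is bounded, and $\sigma_0/\sigma_1\le\varepsilon^{c_0/2}$. A large fixed $q$ therefore gives $\|(1-\mathsf P)^{q-1}p\|_{L^1}\le C\varepsilon^2$. Since $|(1-\mathsf P)\mathsf m|\le C\sigma_0$,
$$\big|\mathbb E[(1-\mathsf P)^q\mathsf m(X)\mid x']\big|\le C\varrho^2/\sigma_1+C\sigma_0\varepsilon^2 .$$
By (21), the first term averages to at most
$$\frac{C\zeta\varepsilon}{t^4\sigma_1}=\frac{C\ell^{3/4}\varepsilon}{t^3}\le\frac{C\varepsilon}{t^{3/2}} .$$
This proves (22). ∎

### 3.5. Rows with Large Entries

For a unit vector $a$, write $Y=\langle a,x\rangle$, $\eta=t^4\|a\|_4^4$ and $\eta^*=\min(\eta,1)$. Since $\log\cosh s\le s^2/2-c\min(s^2,s^4)$,
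$$e(a):=e^{-t^2/2}\,\mathbb Ee^{tY}\le\exp\big(-c\min(\eta,\sqrt\eta)\big).\tag{25}$$
Let $\tilde{\mathbb P}$ be the product measure with density proportional to $e^{tY}$. For a function $H$ on the cube, let $D_kH$ be half the difference between its values at $x_k=1$ and $x_k=-1$. Put
$$\delta_H=\max_x\Big(\Big|\sum_ka_kD_kH\Big|+t^{-1}\|(D_kH)_k\|_4\Big).$$

**Lemma 3.5.** *Suppose $0\le H\le1$, and suppose $\Gamma\in C^2(\mathbb R)$ satisfies*
$$|\Gamma^{(q)}(y)|\le Kt^qe^{t(y-t)-t|y-t|/2}\qquad(q=0,1,2).$$
*Then*
$$\mathbb E[\Gamma(Y)H]=e(a)\,\mathbb E\Gamma(\xi)\,\tilde{\mathbb E}H+O\Big(\frac Kn\Big(\frac{\eta^*}t+\delta_H\Big)\Big),\tag{26}$$
$$|\operatorname{Cov}(\Gamma(Y),H)|\le CKt^4\delta_H/n .\tag{27}$$

*Proof.* Put $\tilde\Gamma(y)=\Gamma(y)e^{-t(y-t)}$. Let $\tilde\chi$ be the bounded solution of Stein's equation
$$\tilde\chi'-(y-t)\tilde\chi=\tilde\Gamma-\mathbb E\tilde\Gamma(t+\xi).$$
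Its integral formula gives $\|\tilde\chi\|_{L^\infty}\le C\|\tilde\Gamma\|_{L^1}\le CK/t$. The standard bounds for this equation [12] give $\|\tilde\chi^{(q+1)}\|_{L^\infty}\le4\|\tilde\Gamma^{(q)}\|_{L^\infty}$ for $q\le2$. Thus $\chi=e^{t(y-t)}\tilde\chi$ satisfies
$$\chi'-y\chi=\Gamma-e^{ty-t^2/2}\,\mathbb E\Gamma(\xi),\qquad |\chi^{(q)}(y)|\le CKt^{q-1}e^{t(y-t)}\quad(q\le3).$$
Summation by parts on the cube gives
$$\mathbb E[Y\chi(Y)H]=\sum_ka_k\,\mathbb E\big[H\,D_k\chi(Y)+\chi(Y)\,D_kH\big].$$
Expand $D_k\chi(Y)$ and $\chi'(Y)$ about $Y-a_kx_k$. Their weighted difference satisfies
$$a_k\chi'(Y)-D_k\chi(Y)=a_k^2x_k\chi''(Y-a_kx_k)+O\big(|a_k|^3\sup|\chi'''|\big),$$
where the supremum is within distance $2|a_k|$ of $Y$. Averaging over $x_k$ turns $x_kH$ into $D_kH$. Since $t|a_k|\le\eta^{1/4}$, we obtain
$$\big|\mathbb E[(\chi'(Y)-Y\chi(Y))H]\big|\le\frac{CK}n\,e(a)e^{2\eta^{1/4}}\Big(\frac\eta t+(1+\eta^{3/4})\delta_H\Big).$$
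By (25), this proves (26).

For (27), use the Fourier identity
$$\operatorname{Cov}(f,H)=\int_0^1\sum_k\mathbb E[D_kf(x)\,D_kH(x^\vartheta)]\,d\vartheta,$$
where $x^\vartheta$ is a $\vartheta$-correlated copy of $x$. Insert $D_k\Gamma(Y)=a_k\Gamma'(Y)+O(a_k^2\sup|\Gamma''|)$ and estimate as above. ∎

For $u\ge u_0-1/t$, fix a smooth step $\Gamma_u$ with
$$\mathbf 1\{y\ge u\}\le\Gamma_u(y)\le\mathbf 1\{y>u-\sigma\}.$$
It can be chosen to satisfy the hypothesis of Lemma 3.5 with $K=\zeta^{-C}$.

**Lemma 3.6.** *There is an absolute $\alpha_0>0$ such that, for large $n$, the inequality $\beta(A)\ge\mu_n$ implies $\bar\eta^*+L(A)\le t^{-\alpha_0}$.*

*Proof.* Use Section 3.3 with $\varepsilon=1/t$. Delete the rows with $\eta_i>\log^3t$. By (25), the probability that any of them exceeds $u_0$ in absolute value is negligible.

For the remaining rows, let $W^s=\sqrt{1-s}\,Ax+\sqrt s\,G$, where $0\le s\le s_1=t^{-3/2}$. Gaussian integration by parts and Taylor's formula in each $x_k$ give
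$$\frac d{ds}\mathbb EF(W^s)=-\frac12\sum_{i\ne j}\rho_{ij}\,\mathbb E[\psi_i'\psi_j'F]+O\Big(\sum_k\mathbb E\sup_{|x_k|\le1}|\partial_{v_k}^4F|\Big).$$
The supremum of $\min(\psi_i,1)$ over $|x_k|\le1$ is attained at an endpoint. So (11) and (13) bound the remainder by $\zeta^{-C}$.

Pairs with $|\rho_{ij}|\le1/t$ contribute at most $CB^2/t$. Any other pair contributes positively only when $\rho_{ij}W_i^sW_j^s<0$. By (10), that contribution is at most
$$CB^2e^{-2tu}\,\mathbb Ee^{t|W_i^s-\operatorname{sgn}(\rho_{ij})W_j^s|}\le CB^2(t\Lambda/n)^2e^{-t/2}.$$
Hence $\mathbb EF(W^0)\ge\mathbb EF(W^{s_1})-\zeta^{-C}t^{-1/2}$.

Put $p_i=\mathbb E[1-e^{-\psi(W_i^{s_1})}\mid x]$. Conditional independence and Jensen's inequality give
$$\mathbb EF(W^{s_1})\ge\exp\Big(-\sum_i\mathbb Ep_i\Big)-\sum_i\mathbb Ep_i^2 .$$
Apply $\min(\psi,1)\le Ce^{t(|y|-u)/2}$ to two independent copies of the noise. This gives $\sum_i\mathbb Ep_i^2\le Ct\Lambda e^{-\sqrt t/4}$. Next, (25) and (26), with $H=1$ and $\Gamma=\Gamma_{u-\Lambda\sigma}$, give
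$$\sum_i\mathbb Ep_i\le(1-c\bar\eta^*)\,\lambda(u-2\Lambda\sigma)+\zeta^{-C}/t .$$
Use (12) and integrate over $[u_0,u_1]$. The result is
$$0\le t(\beta(A)-\mu_n)\le-c\bar\eta^*+C\Lambda\zeta+\zeta^{-C}t^{-1/2}.$$
Taking $\zeta$ to be a small power of $1/t$ gives $\bar\eta^*\le t^{-c}$.

Now delete the rows with $\eta_i>t^{-c/2}$. By (T), this changes distribution functions at levels above $u_0$ by at most $C\Lambda t^{-c/2}$. Apply (12) and (15) to the remaining rows, with $\zeta$ a sufficiently small power of $1/t$. This gives
$$0\le t(\beta(A)-\mu_n)\le-t\int_{u_0}^{u_1}D(u)\,du+t^{-c'} .$$
The rest of the integral defining $L(A)$ is negligible, by part 2 of Lemma 3.3 and a union bound. ∎

**Lemma 3.7.** *There are absolute constants $\alpha\in(0,1/2)$ and $c>0$ with the following property for large $n$. Let $t^4/n\le\varepsilon\le2t^{-\alpha_0}$ and $\mathcal B=\{i:\eta_i>\varepsilon^\alpha\}$. Form $A_\varepsilon$ by replacing the rows in $\mathcal B$ with independent Gaussian rows. If $\bar\eta^*(A)+L(A_\varepsilon)\le\varepsilon$, then*
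$$t\beta(A)\le t\beta(A_\varepsilon)-\frac cn\sum_{i\in\mathcal B}\eta_i^*+o(\varepsilon).$$

Here a Gaussian row is one whose coordinate of $A_\varepsilon x$ is a new independent standard normal, as in Section 3.1.

*Proof.* Take $\zeta$ to be a small absolute power of $\varepsilon$. The exponents in the errors $\varepsilon^{c'}$ below are absolute and do not depend on $\alpha$. Put
$$M=\max\Big(u_0,\max_{j\notin\mathcal B}|\langle a_j,x\rangle|\Big),\qquad \Delta_0=\mathbb E(|\xi|-\|G\|)_+\asymp\frac1{nt}.$$

Let $S\subset\{j:\eta_j\le\sqrt\varepsilon\}$ be any set with $|S^c|\le n\varepsilon^{1/4}$, and let $A_S$ be the corresponding submatrix. Apply (1) to $A_\varepsilon$ and a union bound to the omitted rows. This gives
$$\mathbb P(\|A_Sg\|\le u)=\mathbb P(\|G\|\le u)+O(\Lambda\varepsilon^{1/4})\qquad(u\ge u_0-1/t).\tag{28}$$
By (12), (15) and (T), it follows that $\mathbb P(M\le u)=\mathbb P(\|G\|\le u)+O(\varepsilon^{c'})$ for $u\ge u_0$. Since $|\mathcal B|\le n\sqrt\varepsilon$, the Gaussian rows add at least
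$$\mathbb E\max(u_0,\|A_\varepsilon x\|)-\mathbb EM=\int_{u_0}^\infty\mathbb P(M\le u)\Big(1-\Big(1-\frac{\lambda(u)}n\Big)^{|\mathcal B|}\Big)du\ge(1-\varepsilon^{c'})|\mathcal B|\Delta_0 .$$
Step 1 of Proposition 3.4 shows that the first expectation differs negligibly from $\beta(A_\varepsilon)$. On the other hand,
$$\beta(A)\le\mathbb EM+\sum_{i\in\mathcal B}\mathbb E(|\langle a_i,x\rangle|-M)_+ .$$
So it suffices to prove the following for every unit vector $a$, and then choose $\alpha<c'$:
$$\mathbb E(|Y|-M)_+\le(1-c\eta^*+\varepsilon^{c'})\Delta_0,\qquad Y=\langle a,x\rangle .\tag{29}$$

Apply part 1 of Lemma 3.3 to $A_\varepsilon$. Over the resulting set, $\frac{t^2}n\sum_j\langle a,a_j\rangle^2\le C\sqrt{\Lambda\varepsilon}$. We may therefore choose $S$ as above so that also $t|\langle a,a_j\rangle|\le\varepsilon^{1/10}$ for $j\in S$.

Let $z=\tilde{\mathbb E}A_Sx$. Obtain $z'$ by clipping each coordinate of $z$ to $[-\sqrt\Lambda/t,\sqrt\Lambda/t]$. For $u\in[u_0,u_1]$, put
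$$W=A_Sx-z+z',\qquad H=F_{u+\Lambda\sigma}(W).$$
Under $\tilde{\mathbb P}$, the coordinates of $A_Sx-z$ are $1$-sub-Gaussian. Hence, outside a $\tilde{\mathbb P}$-negligible event, $W$ is tame and $\|A_Sx-z\|\le u+\sqrt\Lambda/t$. In that situation $M\le u$ implies $\|W\|\le u$. By (12), up to a negligible multiple of $1/n$,
$$\mathbb P(Y>u,\ M\le u)\le\mathbb E[\Gamma_u(Y)H].\tag{30}$$

By (13),
$$|D_kH|\le CB\sum_j\pi_j|a_{jk}|,\qquad |D_kH-\partial_{v_k}F|\le CB^2\sum_j\pi_ja_{jk}^2 .$$
Our choice of $S$ therefore gives $\delta_H\le\zeta^{-C}\varepsilon^{1/10}$.

Next we claim that
$$\mathbb EH\le\mathbb P(\|G\|\le u)+\varepsilon^{c'},\qquad \tilde{\mathbb E}H\le\mathbb P(\|G\|\le u)+(1+\eta)\varepsilon^{c'} .\tag{31}$$
For the first bound, pass to Gaussians by (15), remove the translation by (P), and use (28).

For the second, the centered signs under $\tilde{\mathbb P}$ have variance $1-O(t^2a_k^2)$ and third moment $O(t|a_k|)$. The Lindeberg exchange therefore has the additional error
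$$C\max_{j\in S}\sum_k\big(B^2t^2a_k^2a_{jk}^2+B^3t|a_k||a_{jk}|^3\big)\le\zeta^{-C}(1+\eta)\varepsilon^{1/4}.$$
The rest of the argument is the same, and (31) follows.

By symmetry, $\mathbb E(|Y|-M)_+$ is twice the integral of the left side of (30) over $u\ge u_0$. Levels above $u_1$ contribute a negligible multiple of $1/n$. We distinguish two cases.

If $\varepsilon\ge t^{-100}$, then $1/t\le\varepsilon^{1/100}$. Apply (26) and (31) in (30), and integrate. This gives $\mathbb E(|Y|-M)_+\le(e(a)+\varepsilon^{c'})\Delta_0$.

If $\varepsilon<t^{-100}$, then $t^4\delta_H\le\zeta^{-C}\varepsilon^{1/20}$. Apply (27), (31) and (T) instead, obtaining
$$\mathbb E(|Y|-M)_+\le2\,\mathbb E(Y-\|G\|)_++\varepsilon^{c'}\Delta_0 .$$
The function $\Gamma(y)=t\,\mathbb E(y-\|G\|)_+$ satisfies the hypothesis of Lemma 3.5 with $K=O(1)$, because $\Gamma'(y)=t(1-\lambda(y)/n)^n$ for $y\ge0$. So (26) with $H=1$ bounds the first term by $(e(a)+C\eta^*/t)\Delta_0$.

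In both cases, (25) gives (29). ∎

### 3.6. Proofs of the Main Results

*Proof of Theorem 2.3.* Put $\varepsilon=L(A)+t^4(\kappa+\omega+1/n)$.

Chatterjee's inequality [13] concerns two centered Gaussian vectors in $\mathbb R^N$ whose increment variances differ by at most $\delta$. It states that their expected maxima differ by at most $\sqrt{\delta\log N}$. Applied to $(Ag,-Ag)$ and $(G,-G)$, it gives $\varepsilon\le n^{-c'}$. Thus Proposition 3.4 applies for a small $\alpha$, and we may also assume $\max_{i\ne j}|r_{ij}|\le\varepsilon^\alpha$.

Expand $\langle F\rangle_\theta$ at $\theta=0$ using (2), with $\zeta\ge\varepsilon^{c_0}$. The first derivative vanishes. By (18), the second derivative is $(\frac12+o(1))t^4\omega$. By (13) and (14), the third derivative is everywhere bounded by
$$\zeta^{-C}n^{-2}\sum_{i\ne j}|r_{ij}|^3=o(\varepsilon).$$
Hence $t(\mathbb Ef_\sigma(G)-\mathbb Ef_\sigma(Ag))=t^4\omega/4+o(\varepsilon)$.

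Apply (22) to $Ag$ and to $G$. This gives $L(A)=t^4\omega/4+o(\varepsilon)$. In particular, $\varepsilon=O(t^4(\kappa+\omega+1/n))$. Proposition 3.4 completes the proof. ∎

*Proof of Corollary 2.4.* All the matrices concerned have $\kappa=\tau=1/n$. Hadamard matrices have $\omega=0$.

For $P_n$, put $N=2(p+1)$. The prime gap bound of [16] gives $N-n=O(n^{0.525})$. Orthogonality of the full rows gives $|\rho_{ij}|\le(N-n)/n$ for $i\ne j$, and $\|P_n\|_{\rm op}^2\le N/n$. Thus $\sum_{i,j}\rho_{ij}^2\le N$, and $\omega\le(N-n)/n^2=o(1/n)$.

For random signs, Hoeffding's inequality gives $\max_{i\ne j}|\rho_{ij}|\le n^{-1/3}$ with high probability. The variables $\rho_{ij}^2$, $i<j$, are pairwise independent, with mean $1/n$ and variance $O(n^{-2})$. So $\omega=(1+o(1))/n$ with high probability.

In each case, Theorem 2.3 gives the stated formula. ∎

*Proof of Theorem 2.1.* Corollary 2.4 gives the lower bound. For the upper bound, we may assume $\beta(A)\ge\mu_n$.

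Let $\varepsilon$ be the least number of the form $2^jt^4/n$, $j\ge0$, such that
$$\bar\eta^*(A)+L(A_\varepsilon)\le\varepsilon .$$
By (S), $L(A_{\varepsilon/2})\le L(A_\varepsilon)\le L(A)$. Lemma 3.6 therefore gives $\varepsilon\le2t^{-\alpha_0}$.

Let $\kappa,\tau,L$ now refer to $A_\varepsilon$, and put $b=\frac1n\sum_{i\in\mathcal B}\eta_i^*$. Then $\bar\eta^*(A)=t^4\kappa+b$, and minimality of $\varepsilon$ gives
$$\varepsilon\le2(t^4\kappa+b+L)+t^4/n .\tag{32}$$
Lemma 3.7 and Proposition 3.4 give
$$0\le t(\beta(A)-\mu_n)\le\frac{t^4\tau}4-L-\frac{t^4\kappa}{12}-cb+o(\varepsilon).\tag{33}$$

Take the set $S$ given by Proposition 3.2 for $A_\varepsilon$, and remove from it the $o(n)$ indices in $\mathcal B$. We have
$$\sum_{i,j\in S}\Big(\rho_{ij}^2-\sum_ka_{ik}^2a_{jk}^2\Big)=\sum_{k\ne l}\Big(\sum_{i\in S}a_{ik}a_{il}\Big)^2\ge0 .$$
By Cauchy–Schwarz, restricting the sum that defines $\tau$ to $S\times S$ changes $\tau$ by at most $2\kappa\sqrt{|S^c|/n}=o(\kappa)$. Proposition 3.2 therefore gives
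$$L\ge\frac{t^4}4\Big(\tau-\frac1n\Big)_+-o(\varepsilon).$$
Substituting in (33),
$$0\le t(\beta(A)-\mu_n)\le t^4\Big(\frac14\min\Big(\tau,\frac1n\Big)-\frac\kappa{12}\Big)-cb+o(\varepsilon).\tag{34}$$

Thus $t^4\kappa+b\le Ct^4/n+o(\varepsilon)$. By (33) and $\tau\le\kappa$, the same bound holds for $L$. Now (32) gives $\varepsilon=O(t^4/n)$. Finally,
$$\frac14\min\Big(\tau,\frac1n\Big)-\frac\kappa{12}\le\frac14\min\Big(\kappa,\frac1n\Big)-\frac\kappa{12}\le\frac1{6n}.$$
Since $t^3\sim(2\log n)^{3/2}$, the theorem follows. ∎

*Proof of Theorem 2.2.* Keep the preceding notation. Under the hypothesis, (34) forces $\kappa=(1+o(1))/n$ and $\tau=(1+o(1))/n$. Then (33) forces $L=o(t^4/n)$. Proposition 3.2 gives
$$\|A_SA_S^\top-I\|_F^2=o(n).$$
The singular values $s_i$ of $A_S$ therefore satisfy $\sum(s_i-1)^2\le\sum(s_i^2-1)^2=o(n)$. Replace them by ones, and complete the resulting rows to an orthogonal matrix $O$. The $o(n)$ remaining rows contribute $o(n)$ to $\|A-O\|_F^2$. The rank statement follows from $n-\operatorname{rank}A\le\|A-O\|_F^2$.

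For the sign matrix, note that
$$\sum_{i\notin\mathcal B}\sum_k\big(|a_{ik}|-n^{-1/2}\big)^2\le n\sum_{i\notin\mathcal B}\sum_k\Big(a_{ik}^2-\frac1n\Big)^2=n^2\kappa-(n-|\mathcal B|)=o(n).$$
Take $E$ to be the matrix of signs of $A$, with arbitrary signs at zero entries. ∎

## 4. Interpretation of earlier constructions

The Gram matrix identity rewrites the main term of Theorem 2.3 as
$$\frac\tau4-\frac\kappa{12}-\frac\omega4=\frac1{4n}-\frac\kappa{12}-\frac1{4n^2}\sum_{k\ne l}\langle v_k,v_l\rangle^2 .$$
There is a fixed gain of $1/(4n)$, a cost for the fourth powers of the entries, and a cost for non-orthogonal columns. A Hadamard matrix minimizes both costs among square matrices. A random sign matrix loses the whole gain through its columns. The resulting gap, asymptotic to $(2\log n)^{3/2}/(4n)$, is much smaller than the error terms in [3].

For an orthogonal matrix $Q$ with entries $O(n^{-1/2})$, the class considered in [3], Theorem 2.3 reads
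$$\beta(Q)=\mu_n+\frac{(2\log n)^{3/2}}{12n}\Big(3-\sum_{i,k}Q_{ik}^4+o(1)\Big).$$
Such a family is optimal to the precision of Theorem 2.1 exactly when $\sum_{i,k}Q_{ik}^4\to1$.

Finally, the tree matrices of [2], which are optimal for $n\le4$, have rank $O(\log n)$. By Theorem 2.2, every maximizer in high dimensions has nearly full rank.

## References

1. S. Steinerberger, *Bad science matrices*, arXiv:2402.03205.
2. A. Albors, H. Bhatti, L. Ganjoo, R. Guo, D. Kunisky, R. Mukherjee, A. Stepin and T. Zeng, *On the structure of bad science matrices*, arXiv:2408.00933.
3. S. Sinha, *The structure of extremal bad science matrices*, arXiv:2509.10580.
4. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, *Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions*, arXiv:2611.21474.
5. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike, *High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap*, arXiv:2612.39623.
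6. Y. Koike, *High-dimensional bootstrap and asymptotic expansion*, arXiv:2404.05006.
7. A. De, S. Nadimpalli and R. A. Servedio, *Quantitative correlation inequalities via semigroup interpolation*, arXiv:2012.12216.
8. Z. Šidák, *On multivariate normal probabilities of rectangles: their dependence on correlations*, Ann. Math. Statist. 39 (1968), 1425–1434.
9. V. Bentkus and D. Dzindzalieta, *A tight Gaussian bound for weighted sums of Rademacher random variables*, Bernoulli 21 (2015), 1231–1237.
10. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), 335–343.
11. H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976), 366–389.
12. F. Daly, *Upper bounds for Stein-type operators*, Electron. J. Probab. 13 (2008), 566–587.
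13. S. Chatterjee, *An error bound in the Sudakov–Fernique inequality*, arXiv:math/0510424.
14. C.-G. Esseen, *On the Kolmogorov–Rogozin inequality for the concentration function*, Z. Wahrscheinlichkeitstheorie verw. Gebiete 5 (1966), 210–216.
15. R. E. A. C. Paley, *On orthogonal matrices*, J. Math. and Phys. 12 (1933), 311–320.
16. R. C. Baker, G. Harman and J. Pintz, *The difference between consecutive primes, II*, Proc. London Math. Soc. 83 (2001), 532–562.
17. H. Deng and C.-H. Zhang, *Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors*, Ann. Statist. 48 (2020), 3643–3671.
18. L. R. Welch, *Lower bounds on the maximum cross correlation of signals*, IEEE Trans. Inform. Theory 20 (1974), 397–399.
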